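# Exactly Truthful Bandit Learning: Optimal Sample Complexity and Regret via Regularized Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit algorithms often run on values reported by strategic agents, as in pay-per-click advertising. When an agent's private information is multi-dimensional, exact truthfulness requires the expected allocation to be the gradient of a convex function, and sampling noise generally destroys this property. The sample complexity of truthful selection has therefore remained open, as has the existence of a truthful mechanism with sublinear regret. This paper settles both questions. The argument has a parallel in the sensitivity analysis of $f$-divergence regularized policies. We show that an optimistic index policy run on dithered rewards is exactly a censored regularized policy, and that the derivative of its response function determines how much extra exploration restores truthfulness. With $K$ arms, this gives truthful $\varepsilon$-optimal selection from a fixed budget of $O(K/\varepsilon^2)$ samples, and a truthful mechanism with $O(\sqrt{KT})$ regret and logarithmic gap-dependent regret. Both worst-case rates are optimal even without incentive constraints.

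## 1 Introduction

An advertising platform must learn click-through rates while eliciting the advertisers' values per click. If each advertiser owns one ad, truthfulness is a monotonicity condition, and it is compatible with near-optimal regret (Babaioff et al., 2015). If an advertiser owns several ads, monotonicity is no longer enough. The expected allocation must also satisfy an integrability condition, which is an equality and can be broken by an arbitrarily small error.

Two lines of work study this difficulty. Babaioff et al. (2013) introduced *multi-parameter bandit mechanisms*. They showed that a rule that is truthful for every realization of the clicks must essentially ignore the bids. For truthfulness in expectation over the clicks, they constructed a rule that improves on random selection, and left open how well such rules can perform. To our knowledge, no sublinear regret bound is known.

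Dughmi et al. (2017) studied the pure-exploration version, called the *multiple-urns problem*. By sampling exactly from a softmax of the unknown means, they select an $\varepsilon$-optimal arm truthfully with $O(K^2(\log K/\varepsilon)^5)$ samples in expectation. The lower bound is $\Omega(K/\varepsilon^2)$. Their method does not give a regret bound. Its number of samples is unbounded, and in the online problem every sample is itself an allocation that the agents care about.

Our approach has a parallel in the analysis of $f$-divergence regularized RLHF by Wu et al. (2026). They express the sensitivity of a regularized policy as a covariance weighted by the derivative $h'$ of its response function, and they use $h'$ to decide how to explore. A covariance is symmetric and positive semidefinite, which is what truthfulness requires of the sensitivity. This holds for every $f$, so one can look for a regularizer that finitely many samples implement exactly. The contributions are as follows.

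- **Optimism as regularization.** We design an optimistic algorithm that is exactly a censored regularized policy with a random regularizer. Censoring preserves the symmetry of its sensitivity, and $h'$ bounds the curvature that is lost (Theorem 3.2).

- **Optimal truthful selection.** Extra exploration, sized by $h'$, restores the lost curvature. The resulting mechanism uses $O(K/\varepsilon^2)$ samples in every execution (Theorem 4.1).

- **Optimal truthful regret.** For any number of agents with arbitrary bounded valuations, we give a polynomial-time truthful mechanism with $O(\sqrt{KT})$ regret. The same mechanism has $O(\log T)$ regret on each fixed instance (Theorem 5.1).

## 2 Truthful Learning from Bandit Feedback

There are $K\ge2$ arms and $n$ agents. Pulling arm $a$ produces an independent outcome $o\sim P_a$. The mechanism observes $o$ but does not know $P_a$.

Agent $i$ has a private valuation $v_i$ in a known set $\mathcal V_i$ of nonnegative functions of the outcome. Valuations are normalized so that $\sum_i v_i(o)\le1$ for every profile and outcome. Each agent makes one report $b_i\in\mathcal V_i$ at the start, and her utility is her value minus her payment.

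We call $X=\sum_i b_i(o)\in[0,1]$ the *reward* of a pull, and write $r_a$ for its mean under $P_a$. In advertising, the outcome records the ad and whether it was clicked, so $r_a$ is the bid times the click-through rate.

**Definition 2.1.** A mechanism is *truthful* if, for all $P_1,\dots,P_K$ and all reports of the others, reporting $v_i$ maximizes agent $i$'s expected utility. It is *individually rational* if a truthful agent's utility is nonnegative in every execution.

### 2.1 Learning Objectives

Let $r^*=\max_a r_a$ and $\Delta_a=r^*-r_a$. Performance is measured under truthful reports.

In *selection*, the mechanism draws trial samples that the agents do not consume. It then chooses one arm, and the agents consume a fresh outcome from it. The *allocation* $x$ is the distribution of the chosen arm, and $\mathrm{SubOpt}=r^*-\langle r,x\rangle$. The multiple-urns problem is the case $n=1$.

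In *regret minimization*, there are $T\ge K$ rounds. In each round the mechanism pulls one arm or skips, and a skip has value zero. The agents consume every outcome. The allocation $x$ is the vector of expected pull counts, and $\mathrm{Regret}(T)=Tr^*-\langle r,x\rangle$.

In both problems, it suffices to make $x$ the gradient of a convex function. The following is the payment scheme of Babaioff et al. (2013), proved for our model in Appendix B.

**Proposition 2.2.** *Suppose a rule uses the reports only through the observed rewards. Suppose also that, for all reward distributions on $[0,1]$, its allocation is $\nabla\Phi(r)$, where $\Phi$ is Lipschitz, differentiable and convex on $[0,1]^K$. Then for every $\delta\in(0,1)$ there is a truthful, individually rational mechanism with nonnegative expected payments. It runs the rule once, and with probability at least $1-n\delta$ it does so on the unchanged reports.*

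Natural rules fail to be gradients. For example, draw two Bernoulli rewards from each of two arms and select the arm with the larger sum, breaking ties at random. Since $x_1+x_2=1$, a symmetric Jacobian would force $x_1$ to depend only on $r_1-r_2$. However, $x_1(\frac12,0)=\frac{28}{32}$ and $x_1(\frac34,\frac14)=\frac{27}{32}$.

### 2.2 Regularized Policies and Their Sensitivity

Under $f$-divergence regularization, the optimal policy has the form $\pi_0(a)h(\eta(r_a-\lambda))$, where $h=(f')^{-1}$ and $\lambda$ normalizes the policy (Wu et al., 2026). Allow each arm its own increasing response function, and write
$$x_a=h_a(r_a-\lambda),\qquad \textstyle\sum_a x_a=S .$$
For smooth $h_a$, let $d_a=h_a'(r_a-\lambda)$, and let $\pi'\propto d$ be the derivative policy. Implicit differentiation gives
$$\partial x/\partial r=\big(\textstyle\sum_a d_a\big)\,\mathrm{Cov}_{a\sim\pi'}(e_a),$$
where $e_a$ is the $a$-th unit vector.

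Our learner will not be able to resolve scores above the level $2$. Removing the demand above that level leaves $h_a(r_a-\lambda)-h_a(r_a-2)$, whose Jacobian is
$$\big(\textstyle\sum_a d_a\big)\,\mathrm{Cov}_{a\sim\pi'}(e_a)-\mathrm{diag}\big(h_a'(r_a-2)\big).\tag{1}$$
This matrix is still symmetric. It becomes positive semidefinite if each arm receives extra allocation that grows in $r_a$ with slope at least $h_a'(r_a-2)$.

Equation (1) gives intuition for the design. Our response functions are step functions, so the proofs use the following integrated form of it. Let $\mathrm{clip}(y)=\min\{2,\max\{-1,y\}\}$.

**Proposition 2.3.** *Fix real numbers $\xi_{a,k}$ for $a\in[K]$ and $0\le k<S$, and define*
$$h_a(y)=\#\{k:y+\xi_{a,k}>0\},\qquad H_a(y)=\textstyle\sum_k(y+\xi_{a,k})_+ .$$
*Let $V(r)$ be the sum of the $S$ largest numbers among the $\mathrm{clip}(r_a+\xi_{a,k})$. Then*
$$V(r)+\sum_aH_a(r_a-2)=\min_{\lambda\in[-1,2]}\Big\{S\lambda+\sum_aH_a(r_a-\lambda)\Big\},\tag{2}$$
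*and the right-hand side is convex in $r$.*

**Other notation.** Let $\log_+=\max\{0,\log\}$, and set
$$\ell=\log\frac{eT}{K},\qquad k_0=\lceil500\,\ell\rceil,\qquad \beta_k=\sqrt{\frac1k\log_+\frac{T}{Kk}} .$$
Then $\beta_k\le1/8$ for $k\ge k_0$. With $\Delta_{\min}$ the smallest positive gap ($\infty$ if there is none), define
$$\Gamma(r)=\min\Big\{\sqrt{KT},\ \sum_{a:\Delta_a>0}\frac{\ell}{\Delta_a}+\frac{K}{\Delta_{\min}}+K\ell\Big\}.$$
Since $\log(ey)\le2\sqrt y$ for $y\ge1$, we have $K\ell\le2\Gamma(r)$. All constants hidden by $O(\cdot)$ are absolute.

## 3 Optimism as a Regularized Policy

### 3.1 Algorithm Design

Suppose that arm $a$ has index $r_a+\xi_{a,k}$ after $k$ pulls, where $\xi_{a,k}$ is nonincreasing in $k$ and its law does not depend on $r$. Pulling the arm with the largest index $S$ times produces counts $m$ that maximize
$$\langle r,m\rangle-\sum_af_a(m_a),\qquad f_a(m_a)=-\sum_{k<m_a}\xi_{a,k},$$
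subject to $\sum_a m_a=S$. The index policy is then a regularized policy with random convex penalties $f_a$.

Real rewards do not have this additive form, because their variance and shape depend on the reports. Adding uniform noise removes that dependence inside a window.

**Lemma 3.1.** *Let $X\in[0,1]$ have mean $r$, and let $U$ be independent and uniform on $[-2,2]$. Then $\mathrm{clip}(X+U)$ and $\mathrm{clip}(r+U)$ have the same law.*

*Proof.* For $y\in[-1,2)$ we have $y-X\in[-2,2]$. Hence $\mathbb P(X+U>y)=(2+r-y)/4=\mathbb P(r+U>y)$. ∎

Order statistics commute with both clipping and translation, so we build the index from them. For a sequence $y$ and $k\ge k_0$, let $Q_k(y)$ be the $\lceil k(\frac12+\beta_k)\rceil$-th smallest of $y_1,\dots,y_k$. This is an optimistic median, with the confidence level of MOSS (Audibert and Bubeck, 2009).

> **Algorithm 1: Censored optimism** (budget $1\le S\le T$)
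>
> 1. Draw independent dithers $U_{a,j}\sim\mathrm{Unif}[-2,2]$ for $a\in[K]$ and $j\in[S]$. When the $j$-th pull of $a$ returns $X_{a,j}$, record $Y_{a,j}=\mathrm{clip}(X_{a,j}+U_{a,j})$.
> 2. After $k$ pulls, the index of $a$ is $2$ if $k<k_0$, and $\min_{k_0\le j\le k}Q_j(Y_a)$ otherwise.
> 3. In each of $S$ rounds, find the largest index, breaking ties by label. Skip if it equals $-1$, and otherwise pull that arm.
> 4. Call a pull *censored* if its index was $2$, and *regular* otherwise. Return the numbers $M_a$ of censored pulls and $N_a$ of regular pulls.

### 3.2 Theoretical Analysis

**Theorem 3.2.** *There is a Lipschitz function $\Psi$, differentiable at every point of $[0,1]^K$ and depending only on $K,S,T$, such that the following hold for all reward distributions on $[0,1]$:*

1. $\mathbb EN=\nabla\Psi(r)$.
2. $\Psi(r)+\frac12\|r\|_2^2$ *is convex on* $[0,1]^K$.
3. $Sr^*-\langle r,\mathbb EN\rangle=O(\Gamma(r))$.

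**Remark 3.3.** The first claim is an exact identity at every finite budget. In particular, $\mathbb EN$ depends on the reward distributions only through their means.

**Proof sketch.** By Lemma 3.1, the indices are distributed as $\mathrm{clip}(r_a+\xi_{a,k})$, where $\xi$ is a function of the dithers alone. The algorithm takes the $S$ largest indices, and only the regular ones move with $r$. Thus $N=\nabla V(r)$, and we set $\Psi=\mathbb EV$. By Proposition 2.3, the second claim follows once the derivative of $\mathbb Eh_a$ is at most one on $[-2,-1]$. The third claim adapts the analysis of MOSS. Appendix C gives the full proof. ∎

## 4 Derivative-based Exploration for Selection

### 4.1 Algorithm Design

Theorem 3.2 suggests selecting arm $a$ with probability proportional to $\mathbb EN_a+r_a$. The term $r_a$ is the extra exploration prescribed by (1), and one sample estimates it without bias.

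These probabilities need not sum to one, and some arm must be selected. We therefore measure all rewards relative to arm 1, which can then receive the remaining probability. A *relative pull* of $a$ draws fresh rewards $X$ from arm $a$ and $X'$ from arm 1, and returns $(1+X-X')/2$.

> **Algorithm 2: Truthful selection** (parameter $T\ge K$)
>
> 1. Run Algorithm 1 on relative pulls with $S=T$, obtaining $N$.
> 2. Make one more relative pull $D_a$ of each arm $a$.
> 3. Select each arm $a$ with probability $(N_a+D_a)/(T+K)$. With the remaining probability, select arm 1.

### 4.2 Theoretical Analysis

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For every $\varepsilon\in(0,1)$, run Algorithm 2 with $T=\lceil CK/\varepsilon^2\rceil$ and apply Proposition 2.2 with $\delta=\varepsilon/(2n)$. The resulting mechanism is truthful and individually rational, satisfies $\mathrm{SubOpt}\le\varepsilon$, and uses $O(K/\varepsilon^2)$ samples in every execution.*

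**Remark 4.2.** The rate is optimal. For a sufficiently small constant $\gamma$ and all small $\varepsilon'$, finding an $\varepsilon'$-optimal arm with probability $1-\gamma$ requires $\Omega(K/\varepsilon'^2)$ expected samples on some Bernoulli instance (Mannor and Tsitsiklis, 2004). By Markov's inequality, $\mathrm{SubOpt}\le\varepsilon$ implies that guarantee with $\varepsilon'=\varepsilon/\gamma$.

**Proof sketch.** The relative means are an affine function of $r$, so the convex function in Theorem 3.2 remains convex after this change of variables. Giving the remaining probability to arm 1 adds a linear term to it. Appendix D gives the full proof. ∎

## 5 Truthful Regret Minimization

### 5.1 Sampling Scheme

In the online problem, censored pulls are allocations too. We make their expected contribution independent of the reports in two steps.

**Padding.** From the dithers, compute
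$$\xi_{a,k}=\begin{cases}3,&k<k_0,\\ \min_{k_0\le j\le k}Q_j(U_a),&k\ge k_0,\end{cases}\qquad B_a=\#\{0\le k<S:\xi_{a,k}\ge1\}.\tag{3}$$
Since $Y_{a,j}\le1+U_{a,j}$, an index equal to $2$ requires $\xi_{a,k}\ge1$. Hence $M_a\le B_a$ whatever the rewards are. Making $B_a-M_a$ further pulls replaces $M_a$ by $B_a$, which does not depend on the reports.

**Blind simulation.** We reserve $2Kk_0$ rounds for padding. They may not suffice on the event
$$\mathcal E=\Big\{\sum_aB_a>2Kk_0\Big\}.$$
This event is rare, but discarding it would break the exact identity in Theorem 3.2. To supply its contribution, we guess the final pull counts of Algorithm 1 at random, pull the arms that many times, and simulate the algorithm on the recorded rewards. These pulls do not depend on the reports. Whatever the rewards are, the guess is correct with probability exactly $1/W$, where $W=\binom{S+K}{K}$. The probability of $\mathcal E$ is so much smaller than $1/W$ that we can afford to compensate for the wrong guesses.

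### 5.2 Algorithm Design

Set $S=T-2Kk_0-2K$. If $S<1$, skip every round. Otherwise let $p=\mathbb P(\mathcal E)$ and $w=pWS$, which depend only on $K$ and $T$.

> **Algorithm 3: Truthful regret minimization**
>
> 1. *Derivative-based exploration.* Pull each arm once, and then pull it again with probability equal to the observed reward.
> 2. Take one of the following two branches.
>    - *Main branch, with probability $1/(1+w)$.* Draw the dithers. If $\mathcal E$ occurs, do nothing. Otherwise run Algorithm 1 with these dithers, and then pull each arm $a$ another $B_a-M_a$ times.
>    - *Blind branch, with probability $w/(1+w)$.* Draw the dithers conditioned on $\mathcal E$. Independently draw $\alpha$ uniformly from $\{\alpha\in\mathbb Z_{\ge0}^K:\sum_a\alpha_a\le S\}$, and pull each arm $a$ exactly $\alpha_a$ times. Simulate Algorithm 1 on the recorded rewards. If it uses all of them and asks for no more, use one more round, pulling arm $a$ with probability $N_a/S$.
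> 3. Skip all remaining rounds.

### 5.3 Theoretical Analysis

**Theorem 5.1.** *Algorithm 3, combined with Proposition 2.2 for $\delta=1/(nT)$, is truthful and individually rational. For all $T\ge K\ge2$, it satisfies both*
$$\mathrm{Regret}(T)=O\big(\sqrt{KT}\big)$$
*and*
$$\mathrm{Regret}(T)=O\Big(\sum_{a:\Delta_a>0}\frac{\log T}{\Delta_a}+\frac{K}{\Delta_{\min}}+K\log T\Big).$$

**Remark 5.2.** For $T\ge K$, every bandit algorithm has regret $\Omega(\sqrt{KT})$ on some Bernoulli instance (Auer et al., 2002). Skipping cannot help, since rewards are nonnegative. The minimax regret of truthful multi-parameter bandit mechanisms is therefore $\Theta(\sqrt{KT})$.

**Remark 5.3.** The mechanism uses polynomially many arithmetic operations and uniform random draws. Each $B_a$ is a truncated first-passage time of the partial sums of $\mathbf 1\{U_{a,j}<1\}$, and the $B_a$ are independent. Dynamic programming therefore computes $p$ and samples the dithers conditioned on $\mathcal E$.

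**Remark 5.4.** Babaioff et al. (2013) observe that VCG and maximal-in-distributional-range rules cannot be used in this problem. Our rule maximizes *regularized* welfare over *bounded* reports, and both qualifications matter. For fixed bids, expected pull counts are polynomials in the click-through rates. Without a regularizer, $\nabla\Phi$ would be a scale-invariant polynomial. With unbounded bids, it would be a bounded polynomial on the whole orthant. In either case it would be constant.

**Proof sketch.** Up to terms independent of the reports and a common factor $1/(1+w)$, the main branch contributes $\mathbb E[N\mathbf 1_{\mathcal E^c}]$ and the blind branch contributes $\mathbb E[N\mathbf 1_{\mathcal E}]$. Their sum is $\nabla\Psi(r)$, and Step 1 supplies the missing curvature. A tail bound gives $w\le T^{-5}$, so the regret is that of Theorem 3.2 plus $O(K\ell)$. Appendix E gives the full proof. ∎

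## 6 Related Works

**Truthful bandits.** For single-parameter agents, deterministic mechanisms that are truthful for every click realization have regret of order $T^{2/3}$, up to logarithms (Devanur and Kakade, 2009; Babaioff et al., 2014). Randomization restores near-optimal regret (Babaioff et al., 2015). The closest work to Theorem 5.1 is Babaioff et al. (2013), whose notion of stochastic truthfulness and payment scheme we use.

**Exact incentives from samples.** The closest work to Theorem 4.1 is Dughmi et al. (2017). They introduced the use of Bernoulli factories to implement an entropy-regularized choice exactly, and Cai et al. (2021) extended it to revenue. Paes Leme and Niazadeh (2026) give recent results on combinatorial factories. A softmax is not a polynomial in the means, so no rule with a fixed sample budget implements it exactly. Absorbing small incentive violations by mixing in a strictly truthful rule is an idea of Nissim et al. (2012). Here we first secure exact integrability, so that only curvature needs repair.

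**Regularization, perturbation and indices.** We take from Wu et al. (2026) the covariance form of the sensitivity for general $f$ stated in Section 2.2, and our extra exploration resembles their principle of exploring according to $h'$. They use it to control estimation error and do not consider incentives. The correspondence between additive perturbations and convex regularizers is classical (Hofbauer and Sandholm, 2002). Running minima of indices appear in Weber's (1992) proof of the Gittins index theorem, and recently in a stabilized UCB algorithm (Wang et al., 2026). Uniform dithering comes from quantization (Roberts, 1962). Our regret calculation follows the analysis of MOSS in Lattimore and Szepesvári (2020, Chapter 9).

## 7 Conclusion

Exact truthfulness for multi-parameter agents costs only a constant factor in the worst-case sample complexity and regret of stochastic bandits. Dithering turns an optimistic index policy into a censored regularized policy, whose sensitivity is symmetric. The derivative of its response function then specifies the extra exploration that makes the sensitivity positive semidefinite.

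## Appendix A. Limitations and Future Directions

- The online mechanism knows the horizon and a bound on the values, and it may skip rounds. We do not treat unknown horizons, multiple slots or contexts.
- As in Babaioff et al. (2013), payments are nonnegative only in expectation and include rare large rebates.
- The constants are not optimized. We do not know whether the Lai–Robbins constant is compatible with truthfulness.

## Appendix B. Proofs for Section 2

**Proof of Proposition 2.2.** Independently mark each agent with probability $\delta$. Set $s_i=1$ for an unmarked agent. For a marked agent, draw $s_i\in(0,1]$ with $\mathbb P(s_i\le y)=y^{1-\delta}$. Run the rule with rewards $\sum_is_ib_i(o)$. Let $R_i$ be the sum of $b_i(o)$ over the consumed outcomes. Charge $R_i$ to an unmarked agent and $(1-1/\delta)R_i$ to a marked one. A truthful agent never pays more than her realized value, so the mechanism is individually rational.

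Fix $i$ and the other reports. Let $\theta_j=(\mathbb E_{P_a}b_j)_{a\in[K]}$ and $\rho=\sum_{j\ne i}s_j\theta_j$. For a report of agent $i$ with mean vector $\theta$, define
$$x(\theta)=\mathbb E\,\nabla\Phi(s_i\theta+\rho),\qquad u(\theta)=\mathbb E\,\frac{\Phi(s_i\theta+\rho)-\Phi(\rho)}{s_i}.$$
Each pull is chosen before its outcome is drawn, so $\mathbb ER_i=\langle\theta,x(\theta)\rangle$. Similarly, an agent with true mean vector $\theta^*$ obtains expected value $\langle\theta^*,x(\theta)\rangle$.

Let $t$ be independent and uniform on $[0,1]$. The fundamental theorem of calculus gives $u(\theta)=\mathbb E\langle\theta,\nabla\Phi(ts_i\theta+\rho)\rangle$. For every $q\ge0$,
$$\mathbb E(ts_i)^q=\frac1{1+q}\Big(1-\delta+\frac{\delta(1-\delta)}{1-\delta+q}\Big)=\frac{1-\delta}{1-\delta+q}=\mathbb E[s_i^q\mid i\text{ marked}].$$
Thus $ts_i$ has the law of $s_i$ given that $i$ is marked, and $u(\theta)=\mathbb E[R_i\mid i\text{ marked}]$. The expected payment is therefore $\langle\theta,x(\theta)\rangle-u(\theta)$.

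By convexity of $\Phi$, the expected utility satisfies
$$u(\theta)+\langle\theta^*-\theta,x(\theta)\rangle\le u(\theta^*),$$
with equality at $\theta=\theta^*$. This proves truthfulness. The same inequality with $\theta^*=0$ shows that the expected payment is nonnegative. No agent is marked with probability at least $1-n\delta$. ∎

**Proof of Proposition 2.3.** The sum of the $S$ largest of finitely many numbers $y_j$ equals $\min_\lambda\{S\lambda+\sum_j(y_j-\lambda)_+\}$. The minimum is attained at the $S$-th largest number, which here lies in $[-1,2]$. For $\lambda\in[-1,2]$,
$$(\mathrm{clip}(z)-\lambda)_+=(z-\lambda)_+-(z-2)_+ .$$
Summing over $z=r_a+\xi_{a,k}$ gives (2). The expression minimized in (2) is jointly convex in $(r,\lambda)$, so its minimum over $\lambda\in[-1,2]$ is convex in $r$. ∎

## Appendix C. Proof of Theorem 3.2

The output of Algorithm 1 is a function of the array $(Y_{a,j})$, whose entries are independent. By Lemma 3.1, we may compute its law as if $Y_{a,j}=\mathrm{clip}(r_a+U_{a,j})$. The index of $a$ after $k$ pulls is then $\mathrm{clip}(r_a+\xi_{a,k})$, with $\xi$ as in (3).

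For a fixed arm, let $G_k(y)$ be the fraction of its first $k$ dithers that are at most $y$. For $k\ge k_0$ and $y\in[-2,2]$,
$$Q_k(U_a)\le y\iff G_k(y)\ge\tfrac12+\beta_k,\qquad\text{and}\qquad\mathbb EG_k(y)=\tfrac12+\tfrac y4 .\tag{4}$$
We use Hoeffding's inequality in its maximal form. For independent variables in $[0,1]$, the probability that one of the first $m$ centered partial sums reaches $t>0$ is at most $e^{-2t^2/m}$.

### C.1 The gradient identity

Each arm's indices are nonincreasing in $k$. The algorithm merges these $K$ sorted lists, so it takes the $S$ largest entries and skips those equal to $-1$.

Fix $r\in[0,1]^K$. Every $\xi_{a,k}$ is either $3$ or one of the dithers of arm $a$. Hence, almost surely, no $r_a+\xi_{a,k}$ equals $-1$ or $2$, and entries of different arms do not tie inside $(-1,2)$. Tied entries of the same arm move together when $r$ changes.

It follows that, almost surely, $V$ is affine near $r$. Its slope in $r_a$ is the number of selected entries of arm $a$ inside $(-1,2)$, which is $N_a$. The function $V$ is $S$-Lipschitz in the maximum norm. By dominated convergence, $\Psi=\mathbb EV$ is differentiable at $r$ and $\nabla\Psi(r)=\mathbb EN$.

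### C.2 The derivative of the response function

Let $\bar H=\mathbb EH_a$ and $\bar h=\mathbb Eh_a$, which do not depend on $a$. Then $\bar H$ is an antiderivative of $\bar h$.

**Lemma C.1.** *On $[-2,-1]$, the function $\bar h$ is a polynomial and $\bar h'\le1$.*

*Proof.* We have $\bar h(y)=\sum_{k<S}\mathbb P(\xi_{a,k}>-y)$. The terms with $k<k_0$ equal one.

For $k\ge k_0$, the event $A_k=\{\xi_{a,k}>-y\}$ is a fixed Boolean function of the bits $\omega_j=\mathbf 1\{U_{a,j}>-y\}$, $j\le k$. These bits are independent with mean $q=(2+y)/4\le1/4$. By (4), $A_k$ implies $\sum_{j\le k}\omega_j>3k/8$. Differentiating the polynomial $\mathbb P(A_k)$ in $q$ gives
$$\begin{aligned}\frac{d}{dq}\mathbb P(A_k)&=\sum_{j\le k}\big[\mathbb P(A_k\mid\omega_j=1)-\mathbb P(A_k\mid\omega_j=0)\big]\\&\le k\,\mathbb P\big(\mathrm{Bin}(k-1,\tfrac14)>\tfrac{3k}8-1\big)\le ke^{-k/50}.\end{aligned}$$
The last step is Hoeffding's inequality with deviation $k/8-3/4\ge k/10$. Since $dq/dy=1/4$ and $k_0\ge500$,
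$$\bar h'(y)\le\tfrac14\sum_{k\ge500}ke^{-k/50}<1.\qquad∎$$

Now write
$$\Psi(r)+\tfrac12\|r\|_2^2=\mathbb E\Big[V(r)+\sum_aH_a(r_a-2)\Big]+\sum_a\Big[\tfrac12r_a^2-\bar H(r_a-2)\Big].$$
The first term is convex by Proposition 2.3. Each summand of the second is convex on $[0,1]$ by Lemma C.1. This proves the second claim.

### C.3 The regret bound

Let $I$ be the number of skipped rounds. Since $r^*\le1$,
$$Sr^*-\langle r,N\rangle\le\sum_a\Delta_aN_a+\sum_aM_a+I.\tag{5}$$

**Censored pulls.** Apply (4) at $y=1$, where $\mathbb EG_k(1)=3/4$ and $\frac12+\beta_k\le5/8$. Hoeffding's inequality gives
$$\mathbb P(B_a>k)\le e^{-k/32}\qquad(k\ge k_0).\tag{6}$$
Therefore $\mathbb EM_a\le\mathbb EB_a\le k_0+1$.

**Underestimation of the best arm.** Let $a^*$ be an optimal arm, and let $Z=\max\{0,-\min_{k<S}\xi_{a^*,k}\}\le2$. For $0<y\le2$, put $u=y/4$. By (4), the event $Z\ge y$ requires
$$k\big(G_k(-y)-\mathbb EG_k(-y)\big)\ge k\beta_k+ku$$
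for some $k$. When $2^j\le k<2^{j+1}$, the right-hand side is at least
$$t_j=\sqrt{2^j\log_+\frac{T}{K2^{j+1}}}+2^ju.$$
The maximal inequality with $m=2^{j+1}$ yields
$$\mathbb P(Z\ge y)\le\sum_{j\ge0}e^{-t_j^2/2^j}\le\frac KT\sum_{j\ge0}2^{j+1}e^{-2^ju^2}\le\frac{4K}{T}\int_0^\infty e^{-su^2}ds=\frac{64K}{Ty^2}.\tag{7}$$
Integrating gives $\mathbb EZ\le16\sqrt{K/T}$. A skip requires the index of $a^*$ to equal $-1$, and hence $Z\ge1$. Thus $\mathbb EI\le64K$.

**Suboptimal arms.** Suppose $\Delta_a>2Z$. The index of $a^*$ is always at least $r^*-Z>r_a+\Delta_a/2$. Therefore
$$N_a\le J_a:=\#\{0\le k<S:\xi_{a,k}>\Delta_a/2\}.$$
Let $L_a=\max\{1,\log(T\Delta_a^2/K)\}\le\ell$. For $k\ge\max\{k_0,256L_a/\Delta_a^2\}$ we have $\beta_k\le\Delta_a/16$. By (4) and Hoeffding's inequality, $\mathbb P(\xi_{a,k}>\Delta_a/2)\le e^{-k\Delta_a^2/128}$ for these $k$. Summing over $k$,
$$\mathbb EJ_a\le k_0+384L_a/\Delta_a^2.\tag{8}$$

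For the worst-case bound, let $\Delta_0=\sqrt{K/T}$. Then
$$\sum_a\Delta_aN_a\le T(\Delta_0+2Z)+\sum_{a:\Delta_a>\Delta_0}\Delta_aJ_a .$$
Since $\max\{1,2\log y\}\le y$ for $y\ge1$, we have $L_a/\Delta_a\le\sqrt{T/K}$ whenever $\Delta_a>\Delta_0$. The expectation is thus at most $417\sqrt{KT}+Kk_0$.

For the gap-dependent bound, use
$$\sum_a\Delta_aN_a\le2TZ\,\mathbf 1\{2Z\ge\Delta_{\min}\}+\sum_{a:\Delta_a>0}\Delta_aJ_a .$$
By (7), $\mathbb E[Z\mathbf 1\{Z\ge y\}]\le128K/(Ty)$. Together with (8), the expectation is at most
$$\frac{512K}{\Delta_{\min}}+Kk_0+384\sum_{a:\Delta_a>0}\frac{\ell}{\Delta_a}.$$
Substituting these bounds in (5) and using $K\ell\le2\Gamma(r)$ proves the third claim. ∎

## Appendix D. Proof of Theorem 4.1

Relative pulls are independent, lie in $[0,1]$, and have means $r^\circ_a=(1+r_a-r_1)/2$. In particular, $r_1^\circ=1/2$. Define
$$F(z)=\frac{\Psi(z)+\frac12\|z\|_2^2}{T+K},\qquad\Phi(r)=r_1+2F(r^\circ).$$
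The function $\Phi$ is convex by Theorem 3.2, because $r\mapsto r^\circ$ is an affine map of $[0,1]^K$ into itself.

The probabilities in Step 3 sum to at most one, since $\sum_aN_a\le T$ and $D_a\le1$. For $a\ne1$,
$$x_a=\frac{\mathbb EN_a+r_a^\circ}{T+K}=\partial_aF(r^\circ)=\partial_a\Phi(r).$$
For arm 1,
$$x_1=1-\sum_{a\ne1}\partial_aF(r^\circ)=\partial_1\Phi(r).$$
Hence $x=\nabla\Phi(r)$, and Proposition 2.2 applies.

Since $x\ge\mathbb EN/(T+K)$ coordinatewise and $r^\circ\ge0$, the third claim of Theorem 3.2 gives
$$r^*-\langle r,x\rangle=2\Big(\max_ar_a^\circ-\langle r^\circ,x\rangle\Big)\le\frac{2\big(K+O(\sqrt{KT})\big)}{T+K}=O\big(\sqrt{K/T}\big).$$
This is at most $\varepsilon/2$ when $C$ is large enough. The payment scheme adds at most $n\delta=\varepsilon/2$. The mechanism draws at most $2(T+K)$ trial samples. ∎

## Appendix E. Proof of Theorem 5.1

If $S<1$, the allocation is constant and the regret is at most $T\le2Kk_0+2K=O(\Gamma(r))$. Assume now that $S\ge1$.

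**Feasibility.** Step 1 takes at most $2K$ rounds. The main branch takes at most $S+2Kk_0$ rounds, and the blind branch takes at most $S+1$. The total never exceeds $T$.

**The allocation.** Generate in advance the first $S$ rewards that each arm would return in Step 2, independently of the dithers and of $\alpha$. Let $(M,N)$ be the output of Algorithm 1 on these rewards and the dithers.

Step 1 pulls arm $a$ an expected $1+r_a$ times. The main branch pulls it $(B_a+N_a)\mathbf 1_{\mathcal E^c}$ times.

In the blind branch, the simulation uses exactly the recorded rewards if and only if $\alpha=M+N$. Given the rewards and dithers, $M+N$ is one of the $W$ possible values of $\alpha$, so this has probability $1/W$. The expected number of pulls of $a$ in the blind branch is therefore
$$\mathbb E\alpha_a+\frac{\mathbb E[N_a\mid\mathcal E]}{WS}.$$
(If $p=0$, this branch is never taken.) Using $w=pWS$,
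$$\begin{aligned}x_a&=1+r_a+\frac{\mathbb E[(B_a+N_a)\mathbf 1_{\mathcal E^c}]+w\,\mathbb E\alpha_a+\mathbb E[N_a\mathbf 1_{\mathcal E}]}{1+w}\\&=c_a+r_a+\frac{\mathbb EN_a}{1+w},\end{aligned}\tag{9}$$
where
$$c_a=1+\frac{\mathbb E[B_a\mathbf 1_{\mathcal E^c}]+w\,\mathbb E\alpha_a}{1+w}\ge0.$$
Both $B_a$ and $\mathcal E$ are functions of the dithers, so $c_a$ depends only on $K$ and $T$.

The expectation $\mathbb EN_a$ in (9) is unconditional, so Theorem 3.2 applies to it. We obtain $x=\nabla\Phi(r)$ for the convex function
$$\Phi(r)=\langle c,r\rangle+\frac{w}{2(1+w)}\|r\|_2^2+\frac{\Psi(r)+\frac12\|r\|_2^2}{1+w}.$$
Proposition 2.2 now gives truthfulness and individual rationality.

**The weight of the blind branch.** By (6) and $k_0\ge500$,
$$\mathbb Ee^{B_a/64}\le e^{k_0/64}+\sum_{k\ge k_0}e^{(k+1)/64-k/32}\le2e^{k_0/64}.$$
The $B_a$ are independent, so Markov's inequality gives $p\le2^Ke^{-Kk_0/64}\le e^{-7K\ell}$.

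Since $S+K\le T$, we have $W\le(eT/K)^K=e^{K\ell}$. Also $S\le T\le e^{K\ell}$, because $(eT/K)^K\ge e^KT/K\ge T$. Hence
$$w=pWS\le e^{-5K\ell}\le T^{-5}.$$

**Regret.** By (9), $x\ge(1-w)\,\mathbb EN$ coordinatewise. The third claim of Theorem 3.2 then yields
$$Tr^*-\langle r,x\rangle\le(T-S)+wT+\big(Sr^*-\langle r,\mathbb EN\rangle\big)=O(\Gamma(r)).$$
The payment scheme changes the reports with probability at most $n\delta=1/T$, which adds at most one to the regret. Both bounds follow from the definition of $\Gamma(r)$. ∎
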